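# Semi-supervised fairness auditing without regularity conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are scarce, a fairness audit can be made more precise by fitting a logistic regression to the labeled records and imputing the rest. Existing theory for this procedure fixes the data distribution and assumes a well-conditioned working model whose fit converges. An auditor of someone else's prediction model has no control over these conditions. We show that they are unnecessary. With $n$ labels and $d$ basis functions, the studentized estimator is asymptotically normal uniformly over all bases, all approximate likelihood maximizers, and all distributions with non-degenerate label noise if and only if $d\log n=o(\sqrt n)$. No moment, eigenvalue, overlap, or specification assumption is used, and the sample is not split. The result holds even when the fit does not converge and the estimator has no influence function. We also determine the worst-case cost of misspecification. Imputation can be less efficient than supervised estimation, by a factor of at most 2 for equal opportunity and at most 4 for predictive parity, and both constants are sharp.

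## 1 Introduction

Audits of machine learning (ML) models compare error rates across protected groups. In biomedical work the outcome often requires expert review, so few records are labeled while predictions are available for many. Gao and Gronsbell (2025) proposed *Infairness* for this semi-supervised (SS) setting. Within each group, the outcome is regressed on a basis expansion of the prediction and auxiliary covariates, and the fitted probabilities replace the missing labels. They proved asymptotic normality under a possibly misspecified working model, and an efficiency gain under a correct one.

Their aim was an audit that can be trusted whatever ML model is under review. Their theorem, however, concerns a fixed distribution and a fixed, compactly supported basis, with non-separable outcomes and a nonsingular information matrix. These are partly assumptions about the audited model. Its scores may pile up near zero, nearly separate the outcomes in one group, or give spline terms that few records activate. Two questions are therefore left open. When are the confidence intervals reliable without such assumptions? How much efficiency can a misspecified imputation model lose?

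We answer both questions. Our main theorem shows that uniform validity depends only on the size of the basis, and identifies the exact threshold $d\log n=o(\sqrt n)$. To our knowledge, uniform validity was not previously known even for fixed $d$. The usual Taylor expansion cannot establish it. With just two basis functions, one record can change the entire fit, and the estimator can have a non-normal limit. We show that the sample variance adjusts to such changes in exactly the right way.

Section 2 discusses earlier work, and Sections 3 and 4 define the problem and the estimators. Section 5 states the results, Section 6 gives examples, and Section 7 concludes. Proofs are in the Supplementary Material.

## 2 Related literature

### 2.1 Regression imputation and SS inference

The robustness of imputation with a canonical link is classical in survey sampling (Firth and Bennett, 1998). It underlies the SS methods of Gronsbell et al. (2022) and Gao and Gronsbell (2025). Guo and Basse (2023) treat nonlinear imputation in experiments, assuming that the fit approaches a non-random function. Zhang, Brown and Cai (2019) allow $d=o(\sqrt n)$ for least squares imputation, and He and Shao (2000) study M-estimators of growing dimension. Both impose moment and design conditions.

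One can avoid such conditions by spending part of the labels on the fit and applying prediction-powered inference (Angelopoulos et al., 2023) to the remainder. Our subject is the ordinary estimator, which uses every label for both purposes.

### 2.2 Stability of regression fits

Central limit theorems based on algorithmic stability (Bayle et al., 2020; Chen, Syrgkanis and Austern, 2022) reduce a statistic to a sum of independent terms. Section 6.1 shows that no such reduction exists here. Park and Lee (2026) obtain uniform coverage for the prediction error of a logistic fit when the features are bounded.

Leave-one-out bounds without design conditions are known for truncated least squares (Mourtada, Vaškevičius and Zhivotovskiy, 2021). A related bound for quantile regression rests on counting interpolated points (Gibbs, Cherian and Candès, 2025). For logistic regression, the analysis of Mourtada and Gaïffas (2022) uses a ridge penalty scaled to the feature norm, and Hazan, Koren and Levy (2014) show that the log loss can behave badly in the worst case.

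Our leave-one-out bound instead concerns fitted probabilities. Its trace argument adapts the multiscale sensitivity bounds of Musco et al. (2022) and Jambulapati et al. (2024). Our use of Poisson identities is related to Baldin and Reiß (2016) and to the anticipating changes of measure of Privault (2012).

### 2.3 Group fairness methods

Cherian and Candès (2024) and Tang et al. (2026) develop inference for disparities from labeled data. Their methods do not fit an imputation model, so the difficulty studied here does not arise.

## 3 Preliminaries

### 3.1 Problem set-up

Let $Y\in\{0,1\}$ be the outcome, $A\in\{0,1\}$ the protected attribute, $S\in[0,1]$ the prediction, and $D$ the classification obtained by thresholding $S$. Let $V$ collect $S$ and any other variables observed on all records.

Imputation is carried out separately in each group, so we first consider one group. We observe $n$ independent copies of $O=(V,Y)\sim P$ and a further $N$ independent copies of $V$, where $n/N\to0$. We write $PH$ for $\int H\,dP$ and $P_n$ for the average over the labeled sample.

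### 3.2 Parameter of interest

For a weight $f$ with $|f|\le1$, let
$$\mu(f)=E\{f(V)Y\}.$$
Write $\mu^Y=\mu(1)$, $\mu^{DY}=\mu(D)$, $\mu^{SY}=\mu(S)$ and $\mu^D=E(D)$. Each metric $\mathcal M$ in Table 1 is a smooth function of such means. Linearizing in the means that involve $Y$ gives the weight in the last column. The disparity is $\Delta=\mathcal M_0-\mathcal M_1$, where subscripts denote groups.

**Table 1.** Performance metrics and their weights, following Gao and Gronsbell (2025).

| Metric | Definition | Weight $f$ |
|---|---|---|
| True positive rate (TPR) | $\mu^{DY}/\mu^Y$ | $(D-\mathrm{TPR})/\mu^Y$ |
| False positive rate (FPR) | $(\mu^D-\mu^{DY})/(1-\mu^Y)$ | $(\mathrm{FPR}-D)/(1-\mu^Y)$ |
| Positive predictive value (PPV) | $\mu^{DY}/\mu^D$ | $D/\mu^D$ |
| Negative predictive value (NPV) | $1-(\mu^Y-\mu^{DY})/(1-\mu^D)$ | $(D-1)/(1-\mu^D)$ |
| F1 score | $2\mu^{DY}/(\mu^D+\mu^Y)$ | $(2D-\mathrm{F1})/(\mu^D+\mu^Y)$ |
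| Accuracy | $1-\mu^Y-\mu^D+2\mu^{DY}$ | $2D-1$ |
| Brier score | $E(S^2)-2\mu^{SY}+\mu^Y$ | $1-2S$ |

Equal opportunity compares the TPR across groups, and predictive parity compares the PPV or NPV. When the denominators are bounded below, each weight is bounded and can be rescaled to satisfy $|f|\le1$.

## 4 Methods

### 4.1 Logistic imputation

Let $B=B(V)\in\mathbb R^d$ be any basis and let $g(u)=e^u/(1+e^u)$. Let $\Omega:\mathbb R^d\to[0,\infty)$ be any convex penalty with $\Omega(0)=0$, including $\Omega\equiv0$. Both $B$ and $\Omega$ are non-random functions. Define
$$L_n(\theta)=\sum_{i=1}^n\big\{\log(1+e^{\theta^\top B_i})-Y_i\,\theta^\top B_i\big\}+\Omega(\theta).$$
A minimizer need not exist or be unique. We call any measurable function $\hat\theta$ of the labeled data a *fit* if
$$L_n(\hat\theta)\le\inf_\theta L_n(\theta)+\sqrt n. \tag{1}$$

Write $\xi_\theta(O)=f(V)\{Y-g(\theta^\top B)\}$. The imputation estimator, its augmented version, and the variance estimate are
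$$\hat\mu(f)=\frac1N\sum_{i=n+1}^{n+N}f(V_i)\,g(\hat\theta^\top B_i),\qquad 
\hat\mu^+(f)=\hat\mu(f)+P_n\xi_{\hat\theta},\qquad
\hat\sigma^2=P_n\xi_{\hat\theta}^2-(P_n\xi_{\hat\theta})^2 .$$
A fit is *balanced* for $f$ if $P_n\xi_{\hat\theta}=o_P(n^{-1/2})$. The two estimators are then asymptotically equivalent. Infairness substitutes $\hat\mu(1)$, $\hat\mu(D)$, $\hat\mu(S)$ and the unlabeled means of $D$ and $S^2$ into Table 1.

### 4.2 Fits that are covered

*Maximum likelihood.* Suppose that $f=\beta^\top B$, that $\Omega$ is constant in the direction $\beta$, and that $L_n(\hat\theta)\le\inf L_n+\gamma$. The second derivative of $L_n$ along $\beta$ is at most $n/4$, so
$$|P_n\xi_{\hat\theta}|\le\{\gamma/(2n)\}^{1/2}. \tag{2}$$
Hence any optimizer run to a tolerance $\gamma\to0$ gives a balanced fit, even on separable data.

*Ridge regression.* The estimating equation of Gao and Gronsbell (2025) corresponds to $\Omega(\theta)=n\lambda\|\theta\|^2/2$. Comparison with $\theta=0$ gives $\|\hat\theta\|^2\le2/\lambda$. For $f=\beta^\top B$ it follows that $|P_n\xi_{\hat\theta}|=\lambda|\beta^\top\hat\theta|\le\|\beta\|(2\lambda)^{1/2}$. If $1$, $D$ and $S$ are basis functions, the fit is therefore balanced for them when $n\lambda\to0$. It is balanced for every $\lambda$ if these three coefficients are left unpenalized.

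*Model selection.* Let $\Omega\equiv0$, and use AIC or BIC to choose among submodels that each contain $f$, with the full model among the candidates. The selected fit is within $O(d\log n)$ of $\inf L_n$. When $d\log n=o(\sqrt n)$, it satisfies (1) for large $n$ and is balanced.

## 5 Asymptotic results

In the following results, $P$, $B$, $f$, $\Omega$ and the fitting rule may all change arbitrarily with $n$. The conclusions are therefore uniform over these choices.

**Theorem 1 (Distribution-free normal approximation).** *Suppose that $d\log n=o(\sqrt n)$, and let $Z$ be standard normal and independent of the data. For every fit and every bounded continuous $\varphi:\mathbb R^2\to\mathbb R$,*
$$E\,\varphi\big(\sqrt n\{\hat\mu^+(f)-\mu(f)\},\hat\sigma\big)-E\,\varphi(\hat\sigma Z,\hat\sigma)\to0 .$$
*If also $E\{f^2\operatorname{Var}(Y\mid V)\}\ge c$ for a constant $c>0$, then*
$$\sup_x\Big|\Pr\Big(\frac{\sqrt n\{\hat\mu^+(f)-\mu(f)\}}{\hat\sigma}\le x\Big)-\Phi(x)\Big|\to0. \tag{3}$$
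*For balanced fits, the same conclusions hold for $\hat\mu(f)$.*

The condition on label noise serves only to keep $\hat\sigma$ away from zero. Without it, flooring $\hat\sigma$ at any fixed positive number gives intervals with at least nominal asymptotic coverage over all distributions.

For an audit, let $n_a$ be the number of labels in group $a$. Compute $\hat\sigma_a$ from the weight in Table 1, with its unknown constants replaced by their estimates.

**Corollary 1 (Uniform validity of the audit).** *Suppose that $d\log n=o(\sqrt n)$ and that each group's fit is balanced for $1$, $D$ and $S$. Suppose that the group proportions, the denominators of the metric, and the within-group values of $E\{f^2\operatorname{Var}(Y\mid V)\}$ are bounded away from zero. Then the Infairness estimator satisfies*
$$\frac{\hat\Delta-\Delta}{(\hat\sigma_0^2/n_0+\hat\sigma_1^2/n_1)^{1/2}}\ \Rightarrow\ N(0,1).$$

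The dimension condition cannot be weakened, even by its logarithm.

**Theorem 2 (Necessity).** *Suppose that $\limsup d\log n/\sqrt n>0$. There are distributions with $E\{\operatorname{Var}(Y\mid V)\}=1/8$, bases whose span contains $f=1$, and balanced fits within $o(1)$ of the supremum of the log likelihood, for which (3) fails.*

Our methods also give a finite-sample bound on the bias. Uniform convergence alone would give only the order $(d/n)^{1/2}$.

**Proposition 1 (Bias).** *Let $\Omega\equiv0$, let $f$ lie in the span of $B$, and let $L_n(\hat\theta)\le\inf L_n+1/n$. There is an absolute constant $C$ such that, for every $P$ and $n\ge3$,*
$$|E\hat\mu(f)-\mu(f)|\le C\,d\log n/n .$$

We turn next to efficiency. By Theorem 1, $\hat\sigma^2$ is the relevant measure of variance even when it does not converge. Let $\sigma^2_{\rm sup}$ be the variance of the influence function of the supervised estimator of the same metric.

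**Theorem 3 (Efficiency).** *Suppose that $d\log n=o(\sqrt n)$ and that $f$ is a weight from Table 1 whose denominator is bounded away from zero.*

*(a) If $E(Y\mid V)=g(\theta_0^\top B)$ for some $\theta_0$ with $\Omega(\theta_0)=o(n)$, then $\hat\sigma^2=E\{f^2\operatorname{Var}(Y\mid V)\}+o_P(1)$.*

*(b) Under arbitrary misspecification, any fit balanced for $1$ and $D$ satisfies*
$$\hat\sigma^2\le\begin{cases}2\sigma^2_{\rm sup}+o_P(1)&\text{for TPR and FPR},\\ 4\sigma^2_{\rm sup}+o_P(1)&\text{for PPV, NPV, F1 and accuracy}.\end{cases}$$

*(c) The constants for TPR, FPR, PPV and NPV cannot be lowered, even for a fixed distribution and the basis $(1,D,S)$.*

The variance in (a) is the semiparametric efficiency bound when the law of $V$ is known. Group variances add, so (b) and (c) carry over to disparities.

Two ideas drive the proof of Theorem 1. The first is deterministic. After a negligible modification of the loss, deleting each record in turn changes the records' own fitted probabilities by a total of $O(d\log n)$, on every dataset.

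The second idea represents an exponential moment of the estimation error as a probability. We add about $\sqrt n$ artificial records, each of which enters the fit only when its residual exceeds a random threshold. The resulting problem is still convex. The exponential moment equals the probability that its solution lies on no threshold, and the deterministic bound shows that this probability is $1-O(d\log n/\sqrt n)$.

## 6 Stylized examples

### 6.1 A fit that does not converge

With probability $1-1/n$, let $X=\pm1$ with equal chances and $\Pr(Y=1\mid X)=0.5+0.4X$. With probability $1/n$, let $(X,Y)=(n^2,0)$. Take $B=(1,X)$, $f=1$ and $\Omega\equiv0$.

If no extreme record is sampled, then $\hat\sigma^2\to0.09$. Suppose instead that one is sampled. We have $L_n(\hat\theta)\le n\log2+\sqrt n$, so the ordinary records keep $\hat\theta$ bounded and the extreme record forces the slope to be at most $O_P(1/n)$. Among nonpositive slopes, the limiting average loss is at most $\log 2$ only at $\theta=0$. Hence $\hat\sigma^2\to0.25$.

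By Theorem 1, the scaled error converges to
$$e^{-1}N(0,0.09)+(1-e^{-1})N(0,0.25).$$
A non-normal law with Gaussian tails is not infinitely divisible. The estimator therefore has no influence function, even one that depends on $n$. Its Wald interval is nevertheless asymptotically exact.

### 6.2 Many rare categories

Let $V$ have $d-1$ rare values, each of probability $1/n$, on which $Y=0$. On its one remaining value, let $Y$ be a fair coin. Use the $d$ indicators as the basis, with $f=1$ and a vanishing ridge penalty.

About $d/e$ rare values go unlabeled, and they are imputed as $1/2$. If $d/\sqrt n\to c$, the studentized error converges to $N(c/e,1)$. Thus this standard choice of fit can improve on the threshold of Theorem 1 by at most the logarithm.

### 6.3 Loss of efficiency

Let $D\sim\text{Bernoulli}(\eta)$, let $X=\pm1$ be an independent fair sign, and put $S=1/4+D/2+X/8$. Then $D=I(S\ge1/2)$. Set $Y=I(X=1)$ when $D=0$ and $Y=I(X=-1)$ when $D=1$.

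The basis $(1,D,S)$ has the same span as $(1,D,X)$. Fitted values of $1-\eta$ at $X=1$ and $\eta$ at $X=-1$ solve the population score equations. The design has full rank, so the maximum likelihood fit converges to these values. The limiting absolute residual is $\eta$ when $D=0$ and $1-\eta$ when $D=1$.

Here $\mathrm{PPV}=1/2$ and $\mathrm{TPR}=\mathrm{FPR}=\eta$. Direct calculation gives
$$\frac{\hat\sigma^2}{\sigma^2_{\rm sup}}\ \to\ \begin{cases}4(1-\eta)^2&\text{for PPV},\\ 2\{(1-\eta)^3+\eta^3\}&\text{for TPR and FPR}.\end{cases}$$
Letting $\eta\downarrow0$ proves Theorem 3(c) for these metrics. Exchanging the roles of the two values of $D$ proves it for NPV. The loss occurs because the slope is learned in the large stratum and is wrong in the small stratum that determines the metric.

## 7 Discussion

Logistic imputation supports valid audits with no conditions on the design, provided that $d\log n$ is small relative to $\sqrt n$. This turns the advice to match the imputation model to the labeled sample size into a precise rule. It also justifies choosing the basis by BIC, as Gao and Gronsbell (2025) do in their applications. Misspecification can cost precision, but for the threshold metrics the cost is bounded.

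Our results have three limitations. The normal approximation comes without a rate. It does not give exact coverage when the variance tends to zero, as with very rare outcomes. Finally, it covers only the logistic link and bases specified independently of the audit sample.

---

# Supplementary Material

## S1 Notation and an auxiliary fit

Put $v=d\log n$. The letter $C$ denotes an absolute constant that may change between uses. For an observation $O$, define
$$z=(1-2Y)B,\qquad a=(2Y-1)f(V),\qquad \ell(u)=\log(1+e^u).$$
Its loss is $\ell(z^\top\theta)$, its absolute residual is $g(z^\top\theta)$, and $\xi_\theta=a\,g(z^\top\theta)$. We use the identities $\ell'=g$ and $1-g=e^{-\ell}$.

Extend the labeled sample to an infinite i.i.d. sequence. With $a_\pm$ the positive and negative parts of $a$, define
$$\psi_\theta=\big(1,\ a_+g(z^\top\theta),\ a_-g(z^\top\theta)\big)^\top,\qquad \Gamma(\theta)=P\psi_\theta\psi_\theta^\top,$$
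$$G_k(\theta)=\sum_{i\le k}\{\xi_\theta(O_i)-P\xi_\theta\},\qquad 
\rho_k(\theta,\theta')=\sum_{i\le k}\{g(z_i^\top\theta)-g(z_i^\top\theta')\}^2 .$$

Let $b$ be the Hellinger affinity between the Bernoulli laws with means $g(u)$ and $g(u')$. Then
$$\ell(u)+\ell(u')-2\ell\Big(\frac{u+u'}2\Big)=-\log b^2\ge1-b^2\ge\{g(u)-g(u')\}^2. \tag{S1}$$
Consequently, if $\theta$ and $\theta'$ are within $\gamma$ and $\gamma'$ of $\inf L_k$, then $\rho_k(\theta,\theta')\le\gamma+\gamma'$.

We work with an auxiliary fit that is always unique. Let $\epsilon=n^{-2}$ and $\ell_\epsilon=(\ell-\epsilon)_+$. The function $\ell_\epsilon$ is convex and nondecreasing, and $\ell-\epsilon\le\ell_\epsilon\le\ell$. Let $\theta_k$ minimize
$$F_k(\theta)=\sum_{i\le k}\ell_\epsilon(z_i^\top\theta)+\Omega(\theta)+\Lambda\|\theta\|^2 .$$
On every dataset, $\min F_k$ decreases as $\Lambda\downarrow0$ to a limit no larger than $\inf L_k$. We may therefore fix a non-random $\Lambda>0$ such that, with probability at least $1-1/n$,
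$$L_k(\theta_k)\le\inf L_k+3/n\qquad\text{for }k=n,\ n+1. \tag{S2}$$
This $\Lambda$ may depend on $P$, $B$, $\Omega$ and $n$. No bound below depends on its value.

## S2 Preliminary lemmas

A *monotone score* is a family $H_\theta(O)=H(O,z^\top\theta)$, where $|H|\le1$ and $H(O,\cdot)$ is continuous and monotone for each $O$. Examples are $\xi_\theta$, $\xi_\theta^2$ and the entries of $\psi_\theta\psi_\theta^\top$.

**Lemma S1.** *Fix a monotone score and $k\le2n$. With probability at least $1-1/n$, every function $U$ of the form $H_\theta$ or $H_\theta-H_{\theta'}$ satisfies*
$$\Big|\sum_{i\le k}\{U(O_i)-PU\}\Big|\le C\Big\{v\sum_{i\le k}U(O_i)^2\Big\}^{1/2}+Cv .$$

*Proof.* The claim is trivial for $k<16$. For $k\ge16$ we use Theorem 6 of Maurer and Pontil (2009). For a class of $[0,1]$-valued functions, it states that with probability at least $1-\delta$, simultaneously over the class,
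$$PU-P_kU\le\{18\,s_k^2(U)\,x/k\}^{1/2}+15x/(k-1),\qquad x=\log(10\mathcal N/\delta).$$
Here $s_k^2$ is the sample variance, and $\mathcal N$ is the largest sup-norm covering number of the class at radius $1/k$ on $2k$ points.

Fix $2k$ points and round $H_\theta$ to a grid of mesh $1/k$. By monotonicity, the rounded values are determined by the position of $\theta$ relative to $O(k^2)$ hyperplanes. There are at most $(Ck)^{2d}$ such positions. Hence $\log\mathcal N\le Cv$ for the class of functions $(2\pm U)/4$. Take $\delta=1/n$. ∎

**Lemma S2.** *Suppose that $v=o(\sqrt n)$. Let $k$ be independent of the observations, with $k/n\to1$ in probability.*

*(a) If random vectors $\theta,\theta'$ satisfy $\rho_k(\theta,\theta')=O_P(\sqrt n)$, then $G_k(\theta)-G_k(\theta')=o_P(\sqrt n)$ and $\Gamma(\theta)-\Gamma(\theta')=o_P(1)$.*

*(b) Let $O_1',\dots,O_r'$ be fresh observations from $P$, where $r=O_P(\sqrt n)$ is independent of all observations. If*
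$$F_k(\theta')\le F_k(\theta_k)+\sum_{j\le r}\ell(z_j'^\top\theta_k),$$
*then $\rho_k(\theta_k,\theta')=O_P(\sqrt n)$.*

*Proof.* (a) By Lemma S1, the first difference is $O_P\{(v\sqrt n)^{1/2}+v\}=o_P(\sqrt n)$. The empirical versions of $\Gamma(\theta)$ and $\Gamma(\theta')$ differ entrywise by at most $2(\rho_k/k)^{1/2}$, and they are uniformly consistent by Lemma S1.

(b) Since $F_k(\theta_k)\le F_k(0)$, we have $\sum_{i\le k}\ell(z_i^\top\theta_k)\le k$. Put $T=n/v$ and consider the score $\min(\ell,T)/T$. When $n/2\le k\le2n$, its sample sum and sum of squares at $\theta_k$ are at most $2v$. Lemma S1 then gives
$$P\min\{\ell(z^\top\theta_k),T\}\le C$$
with probability tending to one. By Markov's inequality, $\sum_{j\le r}\min\{\ell(z_j'^\top\theta_k),T\}=O_P(\sqrt n)$.

Because $T/\sqrt n\to\infty$, no term of this sum is truncated, with probability tending to one. Thus $F_k(\theta')-\min F_k=O_P(\sqrt n)$. Finally, (S1) gives $\rho_k(\theta_k,\theta')\le F_k(\theta')-\min F_k+2k\epsilon$. ∎

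## S3 A deterministic leave-one-out bound

**Lemma S3.** *Let $z_1,\dots,z_k\in\mathbb R^d$ be arbitrary, let $0<\epsilon\le1/2$, and let $\Psi:\mathbb R^d\to\mathbb R$ be strongly convex. Let $\theta$ minimize $\sum_j\ell_\epsilon(z_j^\top\theta)+\Psi(\theta)$, and let $\theta^{-i}$ be the minimizer with term $i$ deleted. Then*
$$\sum_{i\le k}\big|g(z_i^\top\theta^{-i})-g(z_i^\top\theta)\big|\le33\,d\log_2(1/\epsilon)+k\epsilon .$$

*Proof.* Write $u_j=z_j^\top\theta$, $p_j=g(u_j)$, $w_j=p_j(1-p_j)$ and $\kappa(x)=\min(x^2,|x|)$. Let $e_i$ be the $i$th term of the sum to be bounded.

*Step 1: points at the kink.* By optimality, $\sum_jq_jz_j+y=0$ for some $y\in\partial\Psi(\theta)$ and $q_j\in\partial\ell_\epsilon(u_j)$. The last set is $\{0\}$, $[0,p_j]$ or $\{p_j\}$, according as $\ell(u_j)$ is below, equal to, or above $\epsilon$.

Fix $y$, and choose $q$ to be an extreme point of the polytope of solutions. The vectors $z_j$ with $0<q_j<p_j$ are then linearly independent, so these indices contribute at most $d$. If $q_i=0$, then $\theta^{-i}=\theta$ and $e_i=0$.

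It remains to treat $I=\{j:q_j=p_j\}$. For $j\in I$ we have $\ell(u_j)\ge\epsilon$, and hence $p_j\ge\epsilon/2$.

*Step 2: the cost of moving the fit.* Since $|\ell'''|\le\ell''$, we have $\ell''(u_j+x)\ge w_je^{-|x|}$. Integrating twice shows that, for $j\in I$,
$$\ell_\epsilon(u_j+x)-\ell_\epsilon(u_j)-q_jx\ \ge\ \ell(u_j+x)-\ell(u_j)-p_jx\ \ge\ w_j(e^{-|x|}+|x|-1)\ \ge\ w_j\kappa(x)/3 .$$
Fix $i\in I$, and let $F^{-i}$ be the objective without term $i$. Use this bound for $j\in I\setminus\{i\}$ and the subgradient inequality for all other terms. For every $\delta$,
$$F^{-i}(\theta+\delta)-F^{-i}(\theta)\ge\frac13\sum_{j\in I\setminus\{i\}}w_j\kappa(z_j^\top\delta)-p_iz_i^\top\delta .$$
The left side is nonpositive when $\theta+\delta$ lies on the segment from $\theta$ to $\theta^{-i}$. In particular, $x_i=z_i^\top(\theta^{-i}-\theta)\ge0$.

Put $\alpha_i=\min(x_i,1)$, and choose $\theta+\delta_i$ on that segment with $z_i^\top\delta_i=\alpha_i$. Since $w_i\alpha_i^2\le p_i\alpha_i$,
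$$\sum_{j\in I}w_j\kappa(z_j^\top\delta_i)\le4p_i\alpha_i. \tag{S3}$$
Since $\ell$ is 1-Lipschitz,
$$e_i=(1-p_i)\big[1-e^{-\{\ell(u_i+x_i)-\ell(u_i)\}}\big]\le(1-p_i)\alpha_i. \tag{S4}$$

*Step 3: a trace bound at each scale.* For $r>0$, let $J=\{i\in I:r<p_i\alpha_i\le2r\}$. For $j\in J$, set
$$b_j=\max_{i\in J}|z_j^\top\delta_i|\ge\alpha_j>0,\qquad \omega_j=w_j\kappa(b_j)/b_j^2,$$
and let $Q=\sum_{j\in J}\omega_jz_jz_j^\top$. The ratio $\kappa(x)/x^2$ is nonincreasing in $|x|$. Hence (S3) gives $\delta_i^\top Q\delta_i\le8r$ for every $i\in J$.

Each $z_j$ with $j\in J$ lies in the range of $Q$. By the Cauchy–Schwarz inequality, $b_j^2\le8r\,z_j^\top Q^+z_j$, where $Q^+$ is the pseudoinverse. Therefore
$$\sum_{j\in J}w_j\alpha_j^2\le\sum_{j\in J}\omega_jb_j^2\le8r\operatorname{tr}(Q^+Q)\le8rd .$$
By (S4), $e_j\le w_j\alpha_j^2/(p_j\alpha_j)\le w_j\alpha_j^2/r$. Thus $\sum_{j\in J}e_j\le8d$.

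*Step 4: summing the scales.* Indices with $\alpha_i\le\epsilon$ contribute at most $k\epsilon$. The other indices in $I$ have $p_i\alpha_i\in(\epsilon^2/2,1]$. This range is covered by at most $2\log_2(1/\epsilon)+2$ dyadic intervals. Adding the contribution $d$ from Step 1 gives the result. ∎

## S4 A change of measure

Let $K\sim\text{Poisson}(n)$ be independent of the observations. Then $\Pi=\{O_1,\dots,O_K\}$, counted with multiplicity, is a Poisson process with intensity $nP$. Write $\theta(\cdot)$ for the auxiliary fit to any finite collection of observations, so that $\theta(\Pi)=\theta_K$.

For fixed $t\in[0,\infty)^3$, define
$$h_\theta(O)=t^\top\psi_\theta(O)/\sqrt n,\qquad M_n(t)=\exp(-nPh_{\theta_K})\prod_{i\le K}\{1+h_{\theta_K}(O_i)\}.$$
If $\theta_K$ were non-random, $M_n(t)$ would be a likelihood ratio. The next lemma shows that it nearly behaves like one.

**Lemma S4.** *We have $EM_n(t)\le1$. If $v=o(\sqrt n)$, then for every bounded continuous $\phi$,*
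$$E\big[\phi\{\Gamma(\theta_K)\}M_n(t)\big]-E\,\phi\{\Gamma(\theta_K)\}\to0 .$$

*Proof.* We use the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\Xi$ with finite intensity $\nu$ and a measurable $H\ge0$,
$$E\sum_{J\subseteq\Xi}H(J,\Xi\setminus J)=\sum_{j\ge0}\frac1{j!}\int E\,H(\{x_1,\dots,x_j\},\Xi)\,d\nu^j. \tag{S5}$$

*Step 1: an enlarged convex problem.* Write $h_\theta(O)=h(O,z^\top\theta)$. Because $t\ge0$, the function $h(O,\cdot)$ is continuous and nondecreasing. It takes values in $[0,\tau]$, where $\tau=\|t\|_1/\sqrt n$.

Let $\Pi'$ be an independent Poisson process of pairs $(O,s)$, with intensity $nP\otimes\mathrm{Leb}_{[0,\tau]}$. Give the pair $(O,s)$ the loss
$$\ell_{O,s}(u)=\int_{-\infty}^u\ell_\epsilon'(x)\,I\{s<h(O,x)\}\,dx .$$
The integrand is a product of nonnegative nondecreasing functions, so $\ell_{O,s}$ is convex. Moreover, $0\le\ell_{O,s}\le\ell$, and both $\ell_{O,s}$ and $\ell_\epsilon-\ell_{O,s}$ are nondecreasing.

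Let $\theta^*$ be the unique minimizer of
$$F^*(\theta)=F_K(\theta)+\sum_{(O,s)\in\Pi'}\ell_{O,s}(z^\top\theta).$$
Call a pair *tied* if $s=h_{\theta^*}(O)$, and let $\mathcal E$ be the event that no pair in $\Pi'$ is tied.

*Step 2: an exact identity.* For $J\subseteq\Pi'$, let $\Pi+J$ denote $\Pi$ together with the observations in $J$. Call $J$ *self-consistent* if, at $\theta=\theta(\Pi+J)$, we have $s<h_\theta(O)$ on $J$ and $s>h_\theta(O)$ on $\Pi'\setminus J$.

Near any $\theta$ satisfying these strict inequalities, $F^*$ differs by a constant from the auxiliary objective for $\Pi+J$. A local minimizer of a convex function is global. Hence a self-consistent $J$ has $\theta(\Pi+J)=\theta^*$, and it forces $\mathcal E$ and $J=\{(O,s):s<h_{\theta^*}(O)\}$. Conversely, on $\mathcal E$ this set is self-consistent, by the same local argument. So there is exactly one self-consistent set on $\mathcal E$, and none otherwise.

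Let $\chi\ge0$ be measurable. Sum $\chi\{\theta(\Pi+J)\}$ over self-consistent $J$, and apply (S5) to $\Pi'$. Integrating the mark of each pair in $J$ gives a factor $h_\theta(O)$. The probability that no other pair has $s\le h_\theta(O)$ is $\exp(-nPh_\theta)$. Therefore
$$E\{\chi(\theta^*)I_{\mathcal E}\}=\sum_{j\ge0}\frac{n^j}{j!}\int E\Big[\chi(\theta)\,e^{-nPh_\theta}\prod_{l\le j}h_\theta(o_l)\Big|_{\theta=\theta(\Pi+\{o_1,\dots,o_j\})}\Big]dP^j .$$
Now apply (S5) to $\Pi$ in the reverse direction, and use $\sum_{J\subseteq\Pi}\prod_Jh=\prod_\Pi(1+h)$. This gives
$$E\{\chi(\theta^*)I_{\mathcal E}\}=E\{\chi(\theta_K)M_n(t)\}. \tag{S6}$$
In particular, $EM_n(t)=\Pr(\mathcal E)\le1$. By linearity, (S6) extends to all bounded $\chi$.

*Step 3: ties are rare.* Fix $\Pi$, $\Pi'$ and an additional pair $(O,s)$. Let $\theta^{O,s}$ minimize $F^*(\theta)+\ell_{O,s}(z^\top\theta)$, and let $\theta^O$ minimize $F^*(\theta)+\ell_\epsilon(z^\top\theta)$.

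Adding a nondecreasing function of $z^\top\theta$ to an objective with a unique minimizer cannot increase $z^\top\theta$ at the minimizer. Applying this twice gives
$$z^\top\theta^O\le z^\top\theta^{O,s}\le z^\top\theta^* .$$
The added pair can thus be tied only if $s$ lies between $h(O,z^\top\theta^O)$ and $h(O,z^\top\theta^*)$. These endpoints do not depend on $s$, and they differ by at most $\tau\{g(z^\top\theta^*)-g(z^\top\theta^O)\}$.

Bound $\Pr(\mathcal E^c)$ by the expected number of tied pairs. Apply the one-point case of (S5), first to $\Pi'$ and then to $\Pi$, to obtain
$$\Pr(\mathcal E^c)\le\tau n\int E\{g(z^\top\theta^*)-g(z^\top\theta^O)\}\,dP(O)
=\tau\,E\sum_{i\le K}\{g(z_i^\top\theta^{*,-i})-g(z_i^\top\theta^*)\}.$$
Here $\theta^{*,-i}$ minimizes $F^*$ with $O_i$ deleted from $\Pi$. Lemma S3 applies with
$$\Psi(\theta)=\Omega(\theta)+\Lambda\|\theta\|^2+\sum_{(O,s)\in\Pi'}\ell_{O,s}(z^\top\theta).$$
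It yields
$$\Pr(\mathcal E^c)\le C\|t\|_1\,v/\sqrt n\to0. \tag{S7}$$

*Step 4: the enlarged fit has the same covariance.* Since $0\le\ell_{O,s}\le\ell$,
$$F_K(\theta^*)\le F_K(\theta_K)+\sum_{(O,s)\in\Pi'}\ell(z^\top\theta_K).$$
The process $\Pi'$ has $O_P(\sqrt n)$ points, so Lemma S2 gives $\Gamma(\theta^*)-\Gamma(\theta_K)=o_P(1)$. The matrices $\Gamma$ lie in a fixed compact set. The result now follows from (S7) and from (S6) with $\chi=\phi\circ\Gamma$. ∎

## S5 Proof of Theorem 1

It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

*Step 1: the limit under Poisson sampling.* Define
$$X_n=n^{-1/2}\Big\{\sum_{i\le K}\psi_{\theta_K}(O_i)-nP\psi_{\theta_K}\Big\},\qquad\Gamma_n=\Gamma(\theta_K).$$
Expanding $\log(1+h)$ and applying Lemma S1 to the quadratic term gives
$$\log M_n(t)=t^\top X_n-t^\top\Gamma_nt/2+o_P(1). \tag{S8}$$

The inequality $(1+h)^2\le(1+2h)e^{h^2}$ implies $M_n(t)^2\le M_n(2t)\exp(K\|t\|_1^2/n)$. By Hölder's inequality and $EM_n(2t)\le1$,
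$$EM_n(t)^{3/2}\le\big\{E\exp(3K\|t\|_1^2/n)\big\}^{1/4}=O(1).$$
Thus $M_n(t)$ is uniformly integrable.

Taking $t$ to be a coordinate vector in (S8) and using $EM_n(t)\le1$ shows that each coordinate of $X_n$ is bounded above in probability. Along a subsequence, therefore, $(X_n,\Gamma_n)\Rightarrow(X,\Gamma)$ with $X\in[-\infty,\infty)^3$. For $t\in(0,\infty)^3$ and bounded continuous $\phi$, Lemma S4 gives
$$E\big\{\phi(\Gamma)\exp(t^\top X-t^\top\Gamma t/2)\big\}=E\,\phi(\Gamma).$$

Take $\phi=1$ and $t=(s,s,s)$, and let $s\downarrow0$. The integrand is dominated by the integrable variable $1+\exp(X_1+X_2+X_3)$, so $X$ is finite almost surely. It follows that, almost surely,
$$E(e^{t^\top X}\mid\Gamma)=e^{t^\top\Gamma t/2}$$
for all rational $t$ in the open orthant, and by continuity for all $t$ there. A Laplace transform that is finite on an open set determines its law. Hence $X\mid\Gamma\sim N(0,\Gamma)$.

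Now put $c_n=P\xi_{\theta_K}=(\Gamma_n)_{12}-(\Gamma_n)_{13}$ and $b_n=(-c_n,1,-1)^\top$. Then
$$G_K(\theta_K)/\sqrt n=b_n^\top X_n,\qquad \operatorname{Var}_P(\xi_{\theta_K})=b_n^\top\Gamma_nb_n .$$
The vector $b_n$ is a continuous function of $\Gamma_n$. Therefore
$$\big(G_K(\theta_K)/\sqrt n,\ \operatorname{Var}_P(\xi_{\theta_K})^{1/2}\big)\Rightarrow(\sigma Z,\sigma) \tag{S9}$$
for a random $\sigma\in[0,1]$ independent of $Z$.

*Step 2: removing the Poisson sampling.* Let $k=\min(K,n)$ and $k'=\max(K,n)$, so that $k'-k=O_P(\sqrt n)$. Since $0\le\ell_\epsilon\le\ell$,
$$F_k(\theta_{k'})\le F_k(\theta_k)+\sum_{k<i\le k'}\ell(z_i^\top\theta_k).$$
Lemma S2 gives $G_k(\theta_{k'})-G_k(\theta_k)=o_P(\sqrt n)$ and $\Gamma(\theta_{k'})-\Gamma(\theta_k)=o_P(1)$. Lemma S1, applied to observations $k+1,\dots,k'$, gives
$$\sup_\theta|G_{k'}(\theta)-G_k(\theta)|=O_P\{(v\sqrt n)^{1/2}+v\}=o_P(\sqrt n).$$
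Hence (S9) holds with $n$ in place of $K$.

*Step 3: passing to an arbitrary fit.* By (1), (S1) and (S2), $\rho_n(\hat\theta,\theta_n)=O_P(\sqrt n)$. Lemma S2(a) lets us replace $\theta_n$ by $\hat\theta$, and Lemma S1 gives $\hat\sigma^2=\operatorname{Var}_P(\xi_{\hat\theta})+o_P(1)$. The unlabeled sample is independent of $\hat\theta$, so
$$\hat\mu^+(f)-\mu(f)=G_n(\hat\theta)/n+O_P(N^{-1/2}).$$
Since $n/N\to0$, we obtain $\big(\sqrt n\{\hat\mu^+(f)-\mu(f)\},\hat\sigma\big)\Rightarrow(\sigma Z,\sigma)$. This proves the first assertion.

For every $\theta$, $\operatorname{Var}_P(\xi_\theta)\ge E\{f^2\operatorname{Var}(Y\mid V)\}$. Under the noise condition, $\sigma^2\ge c$ almost surely, and (3) follows by continuous mapping. The assertion for balanced fits is immediate. ∎

## S6 Proofs of the remaining results

### S6.1 Proof of Corollary 1

Condition on the group memberships. The two groups then give independent i.i.d. samples whose sizes are, with probability tending to one, of orders $n$ and $N$.

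By Theorem 1, the estimates of $\mu(1)$, $\mu(D)$ and $\mu(S)$ have errors $O_P(n^{-1/2})$. The means that do not involve $Y$ have errors $O_P(N^{-1/2})$. Since the denominators are bounded below, a Taylor expansion of the formulas in Table 1 gives
$$\hat{\mathcal M}_a-\mathcal M_a=\hat\mu_a(f_a)-\mu_a(f_a)+o_P(n^{-1/2}).$$
The estimated weight is uniformly within $o_P(1)$ of $f_a$, so using it changes $\hat\sigma_a$ by $o_P(1)$.

Pass to a subsequence along which $n_0/n_1$ converges and each group has a limit of the form (S9). The limits $(\sigma_aZ_a,\sigma_a)$ are independent across groups, with $\sigma_a$ bounded below. Conditionally on $(\sigma_0,\sigma_1)$, the limiting studentized difference is standard normal. ∎

### S6.2 Proof of Theorem 2

We use a coupon-collector construction of the kind used to bound the error of arbitrary consistent classifiers (Auer and Ortner, 2007). Along a subsequence, choose integers $k$ with $2k+2\le d$ and $k\log n/\sqrt n\to c\in(0,\infty)$. Put $R=\lceil2n/\log n\rceil$.

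With probability $1/2$, let $V=0$ and let $Y$ be a fair coin. Otherwise, let $V$ be uniform on $\{1,\dots,R\}$ and let $Y=0$. The basis consists of $I(V=0)$ and $I(V>0)V^l$ for $0\le l\le2k$, padded with zeros to dimension $d$.

The number of positive values absent from the labeled sample has mean $R\{1-1/(2R)\}^n=n^{3/4+o(1)}$. Its variance is at most its mean, since the absence indicators are negatively correlated. With probability tending to one, we can therefore choose $k$ absent values $j_1,\dots,j_k$.

At $V=0$, fit the sample proportion. At $V>0$, use the linear predictor
$$n\Big\{\frac12-\prod_{l\le k}(V-j_l)^2\Big\}.$$
It equals $n/2$ at the chosen values and is at most $-n/2$ at all others. The fit is thus within $ne^{-n/2}$ of $\inf L_n$, and it is balanced by (2). On the remaining event of vanishing probability, use any fit with tolerance $1/n$.

The stratum $V=0$ contributes an $N(0,1/8)$ limit to the scaled error, and $\hat\sigma^2\to1/8$. The chosen values contribute $\sqrt n\,k/(2R)\to c/4$. The studentized error therefore converges to $N(c/\sqrt2,1)$. ∎

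### S6.3 Proof of Proposition 1

We have $E\hat\mu(f)-\mu(f)=-E\,P\xi_{\hat\theta}$. By (S1) and (S2), $\rho_n(\hat\theta,\theta_n)\le4/n$ with probability at least $1-1/n$. On that event, $|P_n(\xi_{\hat\theta}-\xi_{\theta_n})|\le2/n$. Lemma S1 then gives
$$E|P\xi_{\hat\theta}-P\xi_{\theta_n}|\le Cv/n .$$

By exchangeability,
$$E\,P\xi_{\theta_n}=\frac1{n+1}E\sum_{i\le n+1}\xi_{\theta_{n+1}^{-i}}(O_i).$$
By Lemma S3, this differs from $E\,P_{n+1}\xi_{\theta_{n+1}}$ by at most $Cv/n$. The latter quantity is at most $C/n$ in absolute value, by (2) and (S2). ∎

### S6.4 Proof of Theorem 3

(a) We use the midpoint argument for likelihoods (van de Geer, 2000). Let $c_\theta=1-g(z^\top\theta)$ be the fitted probability of the observed label, and set
$$H_\theta=\log\frac{c_\theta+c_{\theta_0}}{2c_{\theta_0}} .$$
By concavity of the logarithm and (1),
$$nP_nH_{\hat\theta}\ge-\{\sqrt n+\Omega(\theta_0)\}/2=-o(n).$$

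We have $-\log2\le H_\theta\le\log(1/c_{\theta_0})$, and correct specification gives $\Pr(c_{\theta_0}<n^{-2})\le2n^{-2}$. With probability tending to one, truncating $H_\theta$ from above at $2\log n$ therefore changes no sample value. After division by $2\log n$, the truncated function is a monotone score. Lemma S1 gives $PH_{\hat\theta}\ge-o_P(1)$.

On the other hand, Pinsker's inequality gives
$$PH_\theta\le-\tfrac12P\{g(\theta^\top B)-g(\theta_0^\top B)\}^2 .$$
The fitted probabilities are thus consistent in $L_2(P)$. The claim follows from $\hat\sigma^2=\operatorname{Var}_P(\xi_{\hat\theta})+o_P(1)$.

(b) Let $\pi_{yj}=\Pr(Y=y,D=j)$, and let $f_j$ be the value of $f$ when $D=j$. Within the stratum $D=j$, balance implies that the absolute residuals of the records with $Y=1$ and of those with $Y=0$ have the same sum, up to $o_P(n)$. Each sum is at most the corresponding number of records. Squared residuals are no larger than absolute residuals, so
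$$\hat\sigma^2\le2\sum_{j=0}^1f_j^2\min(\pi_{0j},\pi_{1j})+o_P(1).$$

The supervised influence functions for TPR and FPR are $fY$ and $-f(1-Y)$. Their variances are $\sum_jf_j^2\pi_{1j}$ and $\sum_jf_j^2\pi_{0j}$, which gives the factor 2.

For the other four metrics, the supervised influence function is $fY$ plus a function of $D$. Conditioning on $D$ gives
$$\sigma_{\rm sup}^2\ge\sum_jf_j^2\frac{\pi_{0j}\pi_{1j}}{\pi_{0j}+\pi_{1j}}\ge\frac12\sum_jf_j^2\min(\pi_{0j},\pi_{1j}),$$
where empty strata contribute zero. This gives the factor 4.

(c) This is the calculation in Section 6.3. ∎
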